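\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\g{{\bf g}}
\def\bu{{\bf u}}\def\bv{{\bf v}}\def\bm{{\bf m}}\def\br{{\bf r}}
\def\bbf{{\bf f}}\def\bY{{\bf Y}}\def\1{{\bf 1}}
\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}\def\mR{{\mathbb R}}
\def\cG{{\mathcal G}}\def\cJ{{\mathcal J}}\def\cL{{\mathcal L}}
\def\cF{{\mathcal F}}\def\cS{{\mathcal S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\medskip\noindent\underline{\textbf{\emph{(#1) #2:}}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

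\title{Capacity of the Hebbian-Hopfield network under arbitrary update orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Hopfield's retrieval rule updates one neuron at a time. Stojnic \cite{Sto24} evaluated two capacities of the associated energy landscape: the AGS one, $\approx 0.138$, and the NLT one, $\approx 0.130$. We study the dynamics itself. Let $\alpha_c^{(ORD)}$ be the load $m/n$ up to which a stored binary pattern is retained under \emph{every} order of the updates. We prove
\[
\mathbf{0.12948}\;\leq\;\alpha_c^{(ORD)}\;\leq\;\mathbf{0.1299}.
\]
The NLT condition, previously known only to be sufficient, is therefore necessary up to $0.0005$ in the load. Beyond this window the loss of memory is complete: a suitable order takes the network from one stored pattern to an arbitrarily small neighborhood of another one in $O(n)$ flips, each of which lowers the energy. For $0.1299\leq\alpha\leq0.137$, which is below the classical capacity, the network can be started exactly at one pattern and made to converge to the retrieval well of another. The main tool is a steering theorem: simultaneously for all macroscopic paths that start downhill and stay below both zero and the initial energy, the single neuron dynamics can be led to the end of the path. The theorem also covers the Sherrington-Kirkpatrick model, where it shows that from a random start some strictly descending sequence of $O(n)$ flips ends within $\epsilon n$ of the ground state.

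\vspace*{0.25in} \noindent {\bf Index Terms: Hopfield network; Hebbian rule; Associative memory capacity; Asynchronous dynamics; State evolution}.

\section{Introduction}

The associative memory of \cite{Hop82} has no central clock. Its neurons act one at a time, and each of them aligns with its local field. The energy decreases whichever neuron acts, so the network settles at a fixed point under any order that keeps visiting all neurons. Whether the \emph{memory} is equally insensitive to the order is a different matter. Two questions arise: 1) How many patterns can be stored if retrieval has to succeed under every order? 2) Does anything other than the decrease of the energy restrict where the dynamics can go? We answer the first up to a relative error of about $0.3\%$. We do so by showing that, on the macroscopic scale, the answer to the second is no.

\subsection{Relevant prior work}

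Throughout, there are $m$ independent uniform patterns on $n$ neurons and $m/n\to\alpha$. We write w.h.p.\ for ``with probability tending to one''. Four lines of work are relevant.

\textbf{\emph{(i)}} \underline{\emph{Energy wells:}} The replica analysis of Amit, Gutfreund and Sompolinsky (AGS) \cite{AGS85} predicts an energy well near each pattern up to $\alpha\approx0.1379$, and symmetry breaking moves this to $0.13819$ \cite{SteKuh94}. Stojnic \cite{Sto24} recovered both values by fully lifted random duality theory. A rigorous bound of $0.113$ was obtained in \cite{FST00} by studying the location of fixed points. The limiting free energy has recently been identified in \cite{ABCHIM26}. These are all static results.

\textbf{\emph{(ii)}} \underline{\emph{Energy barriers:}} Newman \cite{Newman88} showed that for $\alpha\leq0.056$ each pattern is surrounded by a Hamming sphere on which the energy exceeds that of the pattern. Loukianova \cite{Louk94} and Talagrand \cite{Tal98} raised the constant to $0.071$ and $0.08$. For this NLT capacity, \cite{Sto24} obtained $0.129490$ on the first level of lifting and $0.12979$ on the second. A barrier confines the dynamics under every order. Convergence results for small $\alpha$ are in \cite{KomPat88}. The absence of a barrier, however, does not by itself let the dynamics escape. The low energy points of neighboring spheres need not be connected, and a connecting path need not descend at every flip.

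\textbf{\emph{(iii)}} \underline{\emph{Choice of the order:}} In the Sherrington-Kirkpatrick (SK) model, Parisi \cite{Parisi95} observed numerically that the ``reluctant'' rule, which flips the least unstable spin, reaches lower energies than the greedy rule. The simulations in \cite{EBKZ24} are compatible with its reaching the ground state energy. That paper also studies a parallel rule that flips the unstable spins whose fields lie in a window near zero. Such windows are one ingredient of our construction.

\textbf{\emph{(iv)}} \underline{\emph{Message passing:}} We borrow divergence-free iterations from \cite{MaPing17}. State evolution for non-Gaussian and deterministic matrices is developed in \cite{DLS23,WZF24,GJKP26}. We need a version whose side information may depend on the matrix in an arbitrary way, and we prove one. Our low energy states come from a stable fixed point in the style of \cite{Bolt14}, followed by the incremental scheme of \cite{Mon19}. These two phases were combined in \cite{Sellke24,AlaSel22}.

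\subsection{Our contributions}

Theorem \ref{thm:cap} locates the capacity under arbitrary update orders. To our knowledge it is the first proof that Hopfield's own rule can lose a memory at a load below $0.138$. Its lower bound is the first level value of \cite{Sto24}, for which we supply a proof valid for binary patterns. The upper bound is new and has two parts. Theorem \ref{thm:steer} turns a macroscopic low energy path into an exact trajectory of the dynamics, for a general class of coupling matrices. Section \ref{sec:upper} then constructs such a path between two stored patterns at every load $\alpha\geq0.1299$.

\section{Mathematical setup}

Let $\g^{(1)},\dots,\g^{(m)}$ be independent and uniform in $\{-1,1\}^n$, with $m/n\to\alpha\in(0,\infty)$. Set
\begin{equation}\label{eq:J}
J\triangleq\frac1n\sum_{\mu=1}^m\g^{(\mu)}(\g^{(\mu)})^T-\frac mnI,\qquad
\ip{\x}{\y}\triangleq\frac1n\x^T\y,\qquad Q(\x)\triangleq\ip{\x}{J\x}.
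\end{equation}
The diagonal of $J$ vanishes, and $-Q$ is the normalized energy. We denote by $d(\x,\y)$ the fraction of coordinates in which $\x$ and $\y$ differ.

Updating neuron $i$ replaces $x_i$ by $\sign((J\x)_i)$, with no change in case of a tie. Accordingly, we call the flip of $i$ at $\x$ \emph{legal} if $x_i(J\x)_i<0$. A legal flip strictly increases $Q$. A \emph{trajectory} is a sequence of states connected by legal flips. Trajectories are exactly the runs of the dynamics under the various update orders, and each of them can be continued to a fixed point by cyclic sweeps.

\subsection{AGS and NLT basins of attraction}

Both notions in \cite{Sto24} concern the maximum of $Q$ on the sphere $d(\x,\g^{(1)})=\delta$. There is an AGS basin if this profile has a local maximum at a small radius. There is an NLT basin if it drops below $Q(\g^{(1)})=1+o(1)$ at some radius $\delta<1/2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\nu\geq0$ put
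\begin{equation}\label{eq:R}
\delta(\nu)\triangleq\Phi(-\nu),\qquad R(\nu)\triangleq\frac{\delta(\nu)(1-\delta(\nu))}{\varphi(\nu)}-\varphi(\nu).
\end{equation}
In this notation, the first level profile of \cite{Sto24} at radius $\delta(\nu)$ is $1+4\varphi(\nu)(\sqrt\alpha-R(\nu))$, and
\[
\alpha_c^{(NLT,1)}=\max_\nu R(\nu)^2\approx0.1294899.
\]
The maximum is attained at $\hat\nu\approx1.8259$, where $\delta(\hat\nu)\approx0.03394$.

\subsection{Capacity under arbitrary update orders}

Call $\alpha$ \emph{safe} if, for some $\delta<1/2$, w.h.p.\ every trajectory from $\g^{(1)}$ stays within distance $\delta$ of $\g^{(1)}$. Let $\alpha_c^{(ORD)}$ be the supremum of the safe loads.

\begin{theorem}\label{thm:cap}
There is an explicit constant $\bar\alpha<0.1299$, given in (\ref{eq:eta}), such that the following hold.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_c^{(NLT,1)}$, then w.h.p., for all $\mu$, every trajectory from $\g^{(\mu)}$ stays within distance $0.034$ of $\g^{(\mu)}$.
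\item[(b)] If $\alpha>\bar\alpha$ and $\epsilon>0$, there is $L=L(\alpha,\epsilon)$ such that w.h.p.\ some trajectory of at most $Ln$ flips leads from $\g^{(1)}$ to within distance $\epsilon$ of $\g^{(2)}$.
\item[(c)] If $\bar\alpha<\alpha\leq0.137$, there is $L=L(\alpha)$ such that w.h.p.\ some trajectory of at most $Ln$ flips leads from $\g^{(1)}$ to a state from which every trajectory stays within distance $0.023$ of $\g^{(2)}$.
\end{enumerate}
In particular, $0.12948\leq\alpha_c^{(ORD)}\leq0.1299$.
\end{theorem}

The proof is given in Section \ref{sec:prac}, after the general machinery has been developed.

\section{Connection between energy paths and the dynamics}

For $\sigma>0$ and $\lambda\in\mR$, define polynomials by
\begin{equation}\label{eq:poly}
P_0=1,\qquad \sigma P_1(x)=x,\qquad xP_j=\sigma P_{j+1}+\lambda P_j+\sigma P_{j-1}\quad(j\geq1).
\end{equation}
They are orthonormal for a probability measure. This is the semicircle law if $(\sigma,\lambda)=(1,0)$, and the centered Marchenko-Pastur law, which is the limiting spectral law of (\ref{eq:J}), if $(\sigma,\lambda)=(\sqrt\alpha,1)$. By orthonormality,
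\begin{equation}\label{eq:prod}
P_jP_l-\1\{j=l\}\in\mathrm{span}(P_1,P_2,\dots).
\end{equation}
A \emph{reduced word} is a matrix $P_{j_0}(J)D_1P_{j_1}(J)\cdots D_rP_{j_r}(J)$, where $r\geq0$, all $j_l\geq1$, and the $D_l$ are diagonal with trace zero and norm at most one. Put $|W|_*\triangleq\frac1n\sum_i\max_l|W_{il}|$.

A deterministic sequence $J=J_n$ of symmetric matrices with zero diagonal is \emph{regular}, with constants $(K,\sigma,\lambda)$, if it has the following two properties.
\begin{itemize}
\item[(R1)] For large $n$, every principal submatrix satisfies $\|J_{SS}\|\leq K(|S|/n)^{1/3}$. In particular, $\|J\|\leq K$.
\item[(R2)] For fixed $r,j_0,\dots,j_r$, reduced words satisfy $|W|_*\to0$ uniformly in $D_1,\dots,D_r$.
\end{itemize}
Lemma \ref{lem:reg} shows that Hebbian and SK couplings are almost surely regular. We define $Q$ and trajectories for a regular $J$ exactly as before.

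\begin{theorem}\label{thm:steer}
Let $J$ be regular, $\theta,\epsilon>0$ and $k\geq1$. There is $L=L(\theta,\epsilon,k,K,\sigma)$ such that the following holds for all large $n$. Let $\y,\x^k\in\{-1,1\}^n$ and $\x^1,\dots,\x^{k-1}\in[-1,1]^n$ be any points such that
\begin{equation}\label{eq:hyp}
\ip{\x^1-\y}{J\y}\geq\theta,\qquad\mbox{and}\qquad Q\geq\max(Q(\y),0)+\theta\ \mbox{ on the polygonal line }\x^1,\dots,\x^k.
\end{equation}
Then a trajectory of at most $Ln$ flips leads from $\y$ to within distance $\epsilon$ of $\x^k$.
\end{theorem}

The points may depend on $J$ in any way. Conversely, every trajectory starts with a step that increases $Q$ and never returns to the level $Q(\y)$. So for $Q(\y)\geq0$, the hypotheses are a quantitative form of what is necessary.

\begin{corollary}\label{cor:rand}
Let $J$ be regular, let $\x\in\{-1,1\}^n$ satisfy $Q(\x)\geq\theta>0$, and let $\y$ be uniformly random. For every $\epsilon>0$, w.h.p.\ a trajectory of $O(n)$ flips leads from $\y$ to within distance $\epsilon$ of $\x$. In particular, $\x$ may be a ground state of the SK model.
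\end{corollary}

Both statements are proved in Section \ref{sec:polygon}. The difficulty is that a path usually requires flipping neurons that are stable by a margin of order one. We keep flipping, back and forth, the neurons whose fields are almost zero. This costs almost no energy, and it makes the fields fluctuate like a mixing Gaussian process. Each neuron is then unstable from time to time and can be flipped at such a moment. One scalar constraint, the energy balance, turns out to cancel the whole Onsager reaction, and this keeps the fields Gaussian.

\subsection{Regular couplings}

\begin{lemma}\label{lem:reg}
Almost surely, the Hebbian matrices (\ref{eq:J}) are regular with $(\sigma,\lambda)=(\sqrt\alpha,1)$ and $K=K(\alpha)$. The same is true, with $(\sigma,\lambda)=(1,0)$, for SK matrices, in which the $\sqrt nJ_{ij}$, $i<j$, are independent signs or independent standard normals.
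\end{lemma}
\begin{proof}
Write $J=(G^TG-mI)/n$, where the rows of $G$ are the patterns. For $|S|=s$ and $h=(\sqrt s+t)/\sqrt n$, we have $\|J_{SS}\|\leq C\max(h,h^2)$ with probability at least $1-2e^{-t^2}$ \cite[Section 4.6]{Ver18}. Take $t^2=4s\log(en/s)$ and sum over $S$. This gives (R1) with failure probability $O(n^{-3})$.

For (R2), suppose that $\|W\|\leq C$ and $|W|_*>2\epsilon$. At least $\epsilon n/C$ rows contain an entry of modulus above $\epsilon$, and no column contains more than $C^2/\epsilon^2$ such entries. Hence $\tr(BW)\geq\epsilon^4n/C^3$ for some signed partial permutation matrix $B$. There are $e^{O(n\log n)}$ choices of $B$ and of $D_1,\dots,D_r$ in a $1/n$-net.

Fix one choice and view $F(G)=\tr(BW)$ as a polynomial in a real matrix $G$. Wigner matrices are asymptotically free from bounded deterministic matrices \cite[Theorem 5.4.5]{AGZ10}. Regarding $G$ as a corner of a Wigner matrix, we see that the limiting mixed moments are the same as for Gaussian $G$. Thus $J$ is asymptotically free from $(B,D_1,\dots,D_r)$ along any subsequence on which the moments of the latter converge. All factors of $W$ are centered, so $F/n\to0$ in probability. By the subsequence principle, this holds uniformly in the choice.

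On the convex set $\{\|G\|\leq C\sqrt n\}$, whose probability is at least $1-e^{-n}$, the gradient of $F$ is $O(1)$ and its Hessian is $O(1/n)$ with respect to the Frobenius norm. So $F+C'\|G\|_F^2/n$ is convex and $O(1)$-Lipschitz there, and extends to such a function on all matrices. The added term is constant on sign matrices. Talagrand's concentration inequality for convex Lipschitz functions \cite{Tal95} now gives $\mP(F>\epsilon'n,\|G\|\leq C\sqrt n)\leq e^{-c(\epsilon')n^2}$ (compare \cite{MecSza12}). A union bound and the Borel-Cantelli lemma give (R2).

For SK matrices the argument is the same. It starts from $\|J_{SS}\|\leq Ch$ \cite[Section 4.4]{Ver18}, and uses Gaussian concentration when the entries are normal.
\end{proof}

\begin{lemma}\label{lem:sparse}
Assume (R1).
\begin{enumerate}
\item[(a)] If $y_i(J\y)_i<-2K(|S|/n)^{1/3}$ for all $i\in S$, then, starting at $\y$, all of $S$ can be flipped legally in some order.
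\item[(b)] If $\|\bv\|_\infty\leq2$, $\bv$ has at most $qn$ nonzero entries, and $b\geq3Kq^{1/3}$, then $|(J\bv)_i|>b$ for at most $7K^2q^{5/3}b^{-2}n$ indices $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\bv_S$ have entries $-2y_i\1\{i\in S\}$. By (R1), some $i\in S$ satisfies $|(J\bv_S)_i|\leq2K(|S|/n)^{1/3}$. Since $J_{ii}=0$, this $i$ can be flipped legally once $S\setminus\{i\}$ has been flipped. Now use induction on $|S|$.

(b) Let $S$ be the support of $\bv$, and let $S'$ be any set of at most $|S|$ of the indices in question. Then $b^2|S'|\leq4K^2(2q)^{2/3}|S|$. This rules out $|S'|=|S|>0$, so $S'$ can be taken to be the set of all such indices.
\end{proof}

\subsection{A Gaussian description of the local fields}

We now describe a typical neuron by random variables on a single probability space. Let $a$ be a bounded random vector, the \emph{type}. Let $\omega=(\omega^1,\omega^2,\dots)$ be independent standard normals, independent of $a$.

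Start with $\Sigma_0=\sigma(a,\omega)$ and $\cL_{-1}=\{0\}$. Given $\Sigma_k$, let $\cL_k=\{f\in L^2(\Sigma_k):\mE[f|a]=0\}$. Let $Z$ map an orthonormal basis of $\cL_k\ominus\cL_{k-1}$ to fresh independent standard normals, and adjoin these to $\Sigma_k$ to obtain $\Sigma_{k+1}$. On the closure $\cL$ of $\bigcup_k\cL_k$ this defines a linear isometry $Z:\cL\to\cL$. Its range $\cG$ is a closed Gaussian space independent of $(a,\omega)$, and $ZZ^*$ is the projection onto $\cG$. As in the Fock space models of free probability, put
\begin{equation}\label{eq:cJ}
\cJ\triangleq\sigma(Z+Z^*)+\lambda ZZ^*.
\end{equation}
If $u\in\cL$ is orthogonal to $\cG$, then $\cJ u=\sigma Zu$ is Gaussian. More generally, (\ref{eq:poly}) gives $P_j(\cJ)u=Z^ju$ for such $u$.

\begin{proposition}\label{prop:se}
Let $J$ be regular. Let $a_1,\dots,a_n$ be deterministic and uniformly bounded, with empirical law converging to the law of $a$, and let $\omega_1,\dots,\omega_n$ be independent copies of $\omega$. For any $f^1,\dots,f^k\in\cL$ there are random vectors $\bbf^1,\dots,\bbf^k\in\mR^n$ such that the empirical law of
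\[
\big(a_i,\omega_i^1,\omega_i^2,(\bbf^l_i)_{l\leq k},((J\bbf^l)_i)_{l\leq k}\big),\qquad i\leq n,
\]
converges in probability, in the Wasserstein distance $W_2$, to the law of $(a,\omega^1,\omega^2,(f^l)_{l\leq k},(\cJ f^l)_{l\leq k})$.
\end{proposition}
\begin{proof}
A \emph{program} is a finite list
\[
u^t=F_t(a,\omega,z^1,\dots,z^{t-1}),\qquad z^t=Z^{j_t}u^t,\qquad j_t\geq1.
\]
Here $F_t$ is $C^2$ with bounded first and second derivatives, it involves finitely many coordinates of $\omega$, and $\mE[F_t|a]=0$ and $\mE\,\partial_{z^s}F_t=0$ for $s<t$. By Gaussian integration by parts, the projection onto $\cG$ of any such smooth function $F$ is $\sum_s\mE[\partial_{z^s}F]z^s$. Hence $u^t\perp\cG$, and
\begin{equation}\label{eq:limcov}
\mE z^tz^s=\1\{j_t=j_s\}\,\mE u^tu^s.
\end{equation}

\step{i}{Reduction to programs} Let $\cS$ be the span of all $Z^ju^t$, $j\geq0$, over all programs. Programs can be concatenated and extended. For a smooth compactly supported $F(a,\omega,z^1,\dots,z^t)$, the variable $F-\mE[F|a]-\sum_s\mE[\partial_{z^s}F]z^s$ can serve as $u^{t+1}$, so $F-\mE[F|a]\in\cS$. It follows by induction on $k$ that the closure of $\cS$ contains every $\cL_k$. As $J$ and $\cJ$ are bounded, it suffices to treat $f^l\in\cS$.

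Run a program in dimension $n$ by setting $\bu_i^t=F_t(a_i,\omega_i,\z_i^1,\dots,\z_i^{t-1})$ and $\z^t=P_{j_t}(J)\bu^t$. We represent $Z^ju^t$ by $P_j(J)\bu^t$. By (\ref{eq:poly}), $J$ acts on these vectors exactly as $\cJ$ acts on the variables. Keeping only the finitely many relevant coordinates of $\omega$, we prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\frac1n\sum_iW_2^2\big(\mathrm{law}(\omega_i,\z_i^1,\dots,\z_i^t),\mathrm{law}(\omega,z^1,\dots,z^t)\big)\to0.
\end{equation}
Every $\z^t$ is an $O(1)$-Lipschitz function of $(\omega_i)_{i\leq n}$. Gaussian concentration therefore turns (\ref{eq:ind}) into the required convergence of empirical laws. It also bounds all centered moments of $\z_i^t$. So it is enough to show that the means are small in mean square, and that for all but $o(n)$ indices $i$ the law is asymptotically normal with the correct covariance.

\step{ii}{Means and normality} The induction hypothesis and $\mE[F_t|a]=0$ give $\|\mE\bu^t\|_2^2=o(n)$. Hence $\|\mE\z^t\|_2^2=o(n)$.

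Call a random matrix $W$ of bounded norm \emph{negligible} if $\mE|W|_*\to0$. Multiplication by bounded diagonal matrices preserves this property. For $s<r\leq t$, the diagonal matrix $D_{rs}$ with entries $\partial_{z^s}F_r$ has normalized trace tending to zero in probability. Let $W^{ts}$ be the derivative of $\z^t$ with respect to an additive perturbation of $\bu^s$. Then
\[
W^{tt}=P_{j_t}(J),\qquad W^{ts}=P_{j_t}(J)\sum_{s\leq r<t}D_{tr}W^{rs}.
\]
Up to an error of vanishing norm, $W^{ts}$ is a bounded combination of reduced words. Since (R2) is uniform, $W^{ts}$ is negligible.

By the chain rule, the second derivative of $\z^t_i$ in a direction $h$ is $\sum_{s,l}W^{ts}_{il}\nabla^2F_s[h_l^s,h_l^s]$. Here $h_l^s$ is the first derivative of the arguments of $F_s$ at site $l$, so $\sum_l|h_l^s|^2\leq C|h|^2$. The Hessian of $\z_i^t$ thus has norm at most $C\sum_s\max_l|W_{il}^{ts}|$. We apply the second order Poincar\'e inequality \cite[Theorem 2.2]{Cha09}: a $C^2$ function $f$ of independent standard normals is within total variation distance
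\[
2\sqrt5\,(\mE|\nabla f|^4)^{1/4}(\mE\|\nabla^2f\|^4)^{1/4}/\Var f
\]
of a normal variable with the same mean and variance. Applied to linear combinations of $\omega_i,\z_i^1,\dots,\z^t_i$, it gives joint asymptotic normality, possibly degenerate, outside a set of $o(n)$ indices.

\step{iii}{Covariances} The Jacobian of $\z^t$ with respect to $(\omega_i^c)_{i\leq n}$ is $\sum_sW^{ts}E_s$ with bounded diagonal $E_s$. It is negligible, so $\Cov(\z_i^t,\omega_i^c)\to0$ on average over $i$. Next, use
\[
\Cov(f,f')=\int_0^1\mE\big[\nabla f(\omega)\cdot\nabla f'(\rho\omega+\sqrt{1-\rho^2}\,\tilde\omega)\big]d\rho,
\]
where $\tilde\omega$ is an independent copy of $\omega$. Up to vanishing errors, this expresses the covariance matrix of $\z^t$ and $\z^s$ as an average of finite sums of matrices $WEW'^T$. Here $E$ is bounded and diagonal, and
\[
W=P_{l_0}(J)D_1\cdots D_rP_{l_r}(J),\qquad W'=P_{l'_0}(J)D'_1\cdots D'_{r'}P_{l'_{r'}}(J)
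\]
are reduced words with $l_0=j_t$ and $l_0'=j_s$. The covariance matrix of $\bu^t$ and $\bu^s$ is the same expression with the two outermost factors deleted.

Reduce $WEW'^T$ from the middle outward. Split each middle diagonal factor into a scalar and a traceless part, and split each middle product of two polynomials by (\ref{eq:prod}). Every non-scalar part leaves a multiple of a reduced word. If one of the two words is exhausted first, what remains is a reduced word times a diagonal matrix. Hence $WEW'^T-\1\{l_0=l_0'\}c_*I$ is negligible, where
\[
c_*=\1\{r=r'\}\,\frac{\tr E}n\prod_{h=1}^r\1\{l_h=l_h'\}\frac{\tr(D_hD_h')}n.
\]
The same reduction shows that, with the outermost factors deleted, the normalized trace is $c_*+o(1)$. So, on average over $i$,
\[
\Cov(\z^t_i,\z^s_i)=\1\{j_t=j_s\}\frac1n\sum_l\Cov(\bu_l^t,\bu_l^s)+o(1).
\]
By the induction hypothesis the right side tends to (\ref{eq:limcov}). This proves (\ref{eq:ind}).
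\end{proof}

\subsection{Following a segment}

The next statement is the core of the paper. Its hypothesis says that $Q$ increases along the straight segment from $\y$ to $\x$.

\begin{proposition}\label{prop:seg}
Let $J$ be regular and $\theta,\epsilon>0$. There is $L=L(\theta,\epsilon,K,\sigma)$ such that, for large $n$ and all $\x,\y\in\{-1,1\}^n$ with
\begin{equation}\label{eq:slopes}
\ip{\x-\y}{J\y}\geq\theta,\qquad\ip{\x-\y}{J\x}\geq\theta,
\end{equation}
a trajectory of at most $Ln$ flips leads from $\y$ to within distance $\epsilon$ of $\x$.
\end{proposition}
\begin{proof}
All constants depend only on $\theta,\epsilon,K,\sigma$. As before, $\bv_S$ has entries $-2y_i\1\{i\in S\}$.

\step{i}{Removing large fields} Let $D^0=\{i:x_i\neq y_i\}$ and $U^0=\{i\in D^0:y_i(J\y)_i\leq-\theta/4\}$. The first inequality in (\ref{eq:slopes}) and Cauchy-Schwarz give $|U^0|\geq\theta^2n/(16K^2)$.

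Fix a small $q_0$. Let $S_0$ be the set of coordinates at which one of $J\y$, $J\bv_{D^0}$, $J\bv_{U^0}$ exceeds $3K/\sqrt{q_0}$ in modulus. Then $|S_0|\leq q_0n$. Let $S_{j+1}$ be the set of coordinates, not selected earlier, at which $J\bv_{S_j\cap D^0}$ or $J\bv_{S_j\cap U^0}$ exceeds $2^{-j}$ in modulus. Lemma \ref{lem:sparse}(b) gives $|S_j|\leq8^{-j}q_0n$ by induction. Delete $\bigcup_jS_j$ from $D^0$ and $U^0$, and call the results $D$ and $U$.

On $D$, the vectors $J\y$, $J\bv_D$, $J\bv_U$ are bounded by $M=3K/\sqrt{q_0}+2$. If $q_0$ is small enough, then $|U|\geq\theta^2n/(32K^2)$, $d(\x,\y+\bv_D)\leq\epsilon/4$, and (\ref{eq:slopes}) holds for $\y+\bv_D$ with $\theta/2$.

Fix a small $p\leq\min(1/4,\epsilon/8)$ with $2K(2p)^{1/3}<\theta/4$. Let $T$ be a power of $4$, chosen last and large, and set
\[
w=T^{-8},\qquad\tau=T^{-25}.
\]
Times range over the multiples of $\tau$ in $[0,T]$, and $\int_r^tY_s\,ds$ means $\tau\sum_{r\leq s<t}Y_s$. Define, coordinatewise,
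\[
\beta=(1-p)\1_D-p\1_U,\qquad\bar A_t=p\1_U+\frac tT\beta,\qquad\bm_t=\y(1-2\bar A_t),\qquad b_t=-\1_D\,\y\,(J\bm_t).
\]
We want a neuron to differ from its initial value at time $t$ with probability $\bar A_t$, so that $\bm_t$ is the mean state. We have $|b_t|\leq2M$. For small $p$ we also have $\ip{\beta}{b_t}\geq\theta/4-O(Kp)\geq\theta/5$.

Suppose that the proposition fails along a sequence of pairs $(\x,\y)$. Pass to a subsequence on which the empirical law of the types $a=(y,\1_D,\1_U,b_0,b_T)$ converges. We keep the same symbols for the limiting variables. Then
\begin{equation}\label{eq:type}
\mP(U)\geq c,\qquad|b_t|\leq2M,\qquad\mE[\beta b_t]\geq\theta/5.
\end{equation}
No other information on the limit is used, so $T$ will not depend on the subsequence.

\step{ii}{The scalar process} We define a real process $A_t$, measurable with respect to $(a,\cG)$, and a process $I_t\in\{0,1\}$. The value of the typical neuron is $y(1-2I_t)$. All coin tosses are generated from distinct coordinates of $\omega$.

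Let $A_0=\bar A_0$, and let $I_0$ be Bernoulli with mean $A_0$. The \emph{allowed range} is $[p/2,1-p/2]$ on $U$ and $[0,1]$ elsewhere. Let $\zeta$ be the first $t$ for which $A_{t+\tau}$ lies outside the allowed range. Given the processes up to time $t$, put
\begin{gather}
u_t=-2y\,(I_t+A_t-A_{t\wedge\zeta}-\bar A_t),\qquad\Gamma_t=-\sigma y\,Zu_t,\qquad X_t=b_t+\Gamma_t,\label{eq:u}\\
A_{t+\tau}=A_t+\tau\psi_t,\qquad\psi_t=\chi_t\,e(X_t)+\frac1Tf_t,\qquad e=\frac1w\big(\1_{[w,2w]}-\1_{[-2w,-w]}\big).\label{eq:A}
\end{gather}
Here $\chi_t=\1_U$ for $t<T^{9/10}$ and $\chi_t=\1_D$ afterwards. The term with $e$ does the stirring, and the term $f_t$, specified below, produces the net motion.

For $t<\zeta$ the process $I$ moves as follows. If $\psi_t>0$ and $I_t=0$, it jumps to $1$ with probability $\pi_t=\tau\psi_t/(1-A_t)$. If $\psi_t<0$ and $I_t=1$, it jumps to $0$ with probability $\pi_t=\tau|\psi_t|/A_t$. We put $\pi_t=0$ when $\psi_t=0$. There are no other jumps, and none from time $\zeta$ on. Consequently
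\begin{equation}\label{eq:cond}
\mP(I_t=1|a,\cG)=A_{t\wedge\zeta},\qquad\mE[u_t|a,\cG]=-2y(A_t-\bar A_t).
\end{equation}
We shall choose $f_t$, a function of $(a,X_t)$, so that
\begin{equation}\label{eq:bal}
\mE[\psi_t|a]=\beta/T,\qquad\mE[\psi_t\Gamma_t]=0.
\end{equation}
The first identity gives $\mE[u_{t+\tau}|a]=0$, so that $Zu_{t+\tau}$ is defined. For the second, note that each $g\in\cG$ is a multiple of $Zu_t$ plus a centered variable independent of $(a,Zu_t)$. Thus $\mE[y\psi_tg]=0$ for \emph{all} $g\in\cG$. By (\ref{eq:cond}), every $u_t$ is then orthogonal to $\cG$, and
\begin{equation}\label{eq:field}
\cJ u_t=\sigma Zu_t.
\end{equation}
So on $D$, the variable $X_t$ represents $-y$ times the local field.

The construction proceeds by induction, together with two estimates at time $t$:
\begin{equation}\label{eq:H}
\mP(\zeta<t)\leq T^{-200},\qquad\Var(\Gamma_s|\cF_r)\geq c_1\min(s-r,r_0)\quad(0\leq r<s\leq t).
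\end{equation}
Here $\cF_r=\sigma(a,Zu_s:s\leq r)$, and $\cF_r=\sigma(a)$ for $r<0$. The constants $c_1$ and $r_0$ are fixed in step (v). Given $\cF_r$, the variable $\Gamma_s$ is Gaussian, and its variance is $\sigma^2$ times the squared distance from $u_s$ to $\mathrm{span}(u_{r'}:r'\leq r)$.

Both estimates are trivial at $t=0$. Assume that they hold at $t$, and that $|\psi_s|\leq1/w$ for $s<t$. Then $|A_t|\leq2T^9$, and so
\begin{equation}\label{eq:tiny}
\|A_t-A_{t\wedge\zeta}\|_2\leq T^{-90}.
\end{equation}
Moreover $\Var(I_t|a,\cG)\geq p/4$ on $U$. Therefore $c\leq\Var\Gamma_t\leq C$, with constants that do not involve $c_1$ or $r_0$. It follows that
\begin{equation}\label{eq:e}
c\leq\mE[\,|e(X_t)|\,|a]\leq C,\qquad|\mE[e(X_t)|a]|+\mE[e(X_t)X_t|a]\leq Cw.
\end{equation}
With $B_1=[\theta/20,\theta/10]$, $B_2=[2M+1,2M+2]$ and a number $\kappa_t\in[0,1]$, set
\[
f_t=\big(\beta-T\chi_t\mE[e(X_t)|a]\big)\left((1-\kappa_t)\frac{\1\{X_t\in B_1\}}{\mP(X_t\in B_1|a)}+\kappa_t\frac{\1\{X_t\in B_2\}}{\mP(X_t\in B_2|a)}\right).
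\]
Off $D$ we have $\psi_t=0$. On $D$ we have $\beta\geq1/2$. So for large $T$, $0\leq f_t\leq C$ and $|\psi_t|=\chi_t|e(X_t)|+f_t/T\leq1/w$.

The first identity in (\ref{eq:bal}) holds for any $\kappa_t$. Given the first, the second is equivalent to the energy balance $T\mE[\psi_tX_t]=\mE[\beta b_t]$. By (\ref{eq:e}), its left side is at most $\theta/10+CwT$ for $\kappa_t=0$, and at least $(2M+1)\mE\beta-CwT$ for $\kappa_t=1$. By (\ref{eq:type}), its right side lies in $[\theta/5,2M\mE\beta]$. So a suitable $\kappa_t$ exists.

By construction, $I$ jumps up only when $X_t\geq w$, and down only when $X_t\leq-w$. These are legal flips with margin $w$. It remains to prove (\ref{eq:H}) at time $t+\tau$.

\step{iii}{Loss of memory} A Gaussian density of variance $v$ is $O(v^{-1/2})$, and its derivative is $O(v^{-1})$. Its integral against $e$ is thus $O(\min(v^{-1/2},w/v))$. For $r<s\leq t$ and $h=\min(s-r,r_0)\leq1$, (\ref{eq:H}) gives
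\begin{equation}\label{eq:kern}
\mE[\,|\psi_s|\,|\cF_r]\leq C_1h^{-1/2},\qquad|\mE[e(X_s)|\cF_r]|\leq Cw^{1/2}h^{-3/4},
\end{equation}
where $C_1=1+c_1^{-1/2}$. We take $r_0$ to be a power of $2$ with $6C_1\sqrt{r_0}\leq1/2$. Write $V_{r,s}=\int_r^s|\psi_{s'}|ds'$. Expanding the square, and using (\ref{eq:kern}) and $\tau/w\leq\sqrt\tau$, we obtain for $s\leq t+\tau$ and $s-r\leq r_0$
\begin{equation}\label{eq:V2}
\mE[V_{r,s}^2|\cF_r]\leq2\Big(\frac\tau w+2C_1\sqrt{s-r}\Big)\mE[V_{r,s}|\cF_r]\leq\frac12\mE[V_{r,s}|\cF_r].
\end{equation}

Now let $s\leq t$ and $r=s-\sqrt T\geq0$, and condition on a type for which $\chi=1$ throughout $[r,s]$. Cut $[r,s]$ into blocks $[r_k,r_{k+1}]$, $k\geq1$, of length $r_0$, and let $\mu_k=\mE[V_{r_k,r_{k+1}}|\cF_{r_k}]$. By (\ref{eq:V2}) and $e^{-x}\leq1-x+x^2/2$,
\[
\mE\Big[\exp\Big(-V_{r,s}+\frac34\sum_k\mu_k\Big)\Big|a\Big]\leq1.
\]
For $s'$ in the second half of block $k$, the conditional variance of $X_{s'}$ given $\cF_{r_k}$ lies in $[c,C]$. Its conditional mean $\hat X_{s'}$ is Gaussian with bounded mean and variance. Let $\Lambda$ be the average of $\hat X_{s'}^2$ over all these times. Jensen's inequality gives both $\sum_k\mu_k\geq c\sqrt Te^{-C\Lambda}$ and $\mE[e^{c\Lambda}|a]\leq C$. Hence $\sum_k\mu_k\geq T^{1/4}$ except with probability $CT^{-c}$, and
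\begin{equation}\label{eq:mix}
\mE[e^{-V_{r,s}}|a]\leq CT^{-c}.
\end{equation}

Given $(a,\cG)$, the process $I$ is a Markov chain. For $s'<\zeta$ it satisfies
\begin{equation}\label{eq:AR}
I_{s'+\tau}-A_{s'+\tau}=(1-\pi_{s'})(I_{s'}-A_{s'})+\xi_{s'},\qquad\mE[\xi_{s'}^2|a,\cG]=\tau|\psi_{s'}|(1-\pi_{s'}),
\end{equation}
where the $\xi_{s'}$ are martingale differences. As $\pi_{s'}\geq\tau|\psi_{s'}|$, on $\{\zeta\geq s\}$ we have
\[
\big|\mE[I_s|a,\cG,I_0,\dots,I_r]-A_s\big|\leq e^{-V_{r,s}}.
\]
The only types in $D$ not covered by (\ref{eq:mix}) are those in $D\setminus U$ when $r<T^{9/10}$. In that case $\bar A_s\leq2T^{-1/10}$ on $D\setminus U$, so $\|\1_{D\setminus U}u_s\|_2\leq CT^{-1/20}$.

Put $\hat\Gamma_s=\mE[\Gamma_s|\cF_{s-\sqrt T}]$ and $\rho_s=\|\hat\Gamma_s\|_2$. Both vanish for $s<\sqrt T$. Otherwise $\rho_s$ is $\sigma$ times the norm of the projection of $u_s$ onto $\mathrm{span}(u_{r'}:r'\leq r)$. Therefore
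\begin{equation}\label{eq:rho}
\rho_s\leq\sigma\big\|\mE[u_s|a,\cG,I_0,\dots,I_r]\big\|_2\leq C\|A_s-\bar A_s\|_2+CT^{-c}.
\end{equation}

\step{iv}{Staying in the allowed range} Let $\hat f_s=\mE[f_s|\cF_{s-\sqrt T}]$ and $S_r=\int_0^r\chi_se(X_s)ds$. By (\ref{eq:bal}) and (\ref{eq:e}), for $r\leq t+\tau$,
\begin{equation}\label{eq:dec}
A_r-\bar A_r=S_r+O(wT)+\frac1T\int_0^r(f_s-\hat f_s)\,ds+\frac1T\int_0^r(\hat f_s-\mE[f_s|a])\,ds.
\end{equation}

For any stopping time $\varrho$, expanding the square and using (\ref{eq:kern}) gives
\[
\mE[(S_{t+\tau}-S_\varrho)^2|\cF_\varrho]\leq Cw^{1/2}T^2=CT^{-2}=:\gamma^2.
\]
So the increment of $S$ between two stopping times has conditional second moment at most $4\gamma^2$. After any stopping time, $S$ therefore moves by $4\gamma$ or more with conditional probability at most $1/4$. Its steps are at most $\tau/w\leq\gamma$. Iterating gives $\mP(\max_r|S_r|\geq5k\gamma)\leq4^{-k}$ for all integers $k\geq1$.

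In the first integral in (\ref{eq:dec}), group the times by their residue modulo $\sqrt T$. The term becomes an average of expressions $T^{-1/2}\sum(f_s-\hat f_s)$, each with at most $\sqrt T$ bounded martingale differences. By Azuma's inequality, each expression exceeds $T^{-1/5}$ in modulus with probability at most $2\exp(-cT^{1/10})$. There are only polynomially many residues and values of $r$. So, except with probability $\exp(-T^c)$, the first three terms of (\ref{eq:dec}) add up to at most $2T^{-1/5}$ in modulus for all $r$. They are always $O(T^9)$.

In the last integral, the total variation distance between the two Gaussian laws of $X_s$ gives $|\hat f_s-\mE[f_s|a]|\leq C(|\hat\Gamma_s|+\rho_s)$. Taking $L^2$ norms in (\ref{eq:dec}) and using (\ref{eq:rho}), we find
\[
\rho_r\leq CT^{-c}+\frac CT\int_0^r\rho_s\,ds\qquad(r\leq t).
\]
Gronwall's inequality gives $\rho_r\leq CT^{-c}$. The $\hat\Gamma_s$ are centered Gaussian, so all of them are at most $T^{-c/2}$ in modulus, except with superpolynomially small probability. Thus, for some $c'>0$ and with probability at least $1-T^{-200}$,
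\[
|A_r-\bar A_r|\leq2T^{-1/5}+T^{-c'}\,\frac rT\qquad\mbox{for all }r\leq t+\tau.
\]
On this event $A$ stays in the allowed range. Indeed, on $U$ we have $\bar A_r\in[p,1-p]$. On $D\setminus U$ we have $\bar A_r=(1-p)r/T$, so $A_r\leq1$ always and $A_r\geq0$ for $r\geq T^{9/10}$. Before that time, $A$ is nondecreasing from $0$. This is the first estimate in (\ref{eq:H}) at $t+\tau$.

\step{v}{Fresh randomness} Let $s=t+\tau$, $0<s-r\leq r_0$ and $V=V_{r,s}$. On $U\cap\{\zeta\geq s\}$ we have $\pi_{s'}\leq2\tau|\psi_{s'}|/p\leq1/2$. On this event, (\ref{eq:AR}) gives
\[
\mE\big[\Var(I_s|a,\cG,I_0,\dots,I_r)\,\big|\,a,\cG\big]\geq V\prod_{r\leq s'<s}(1-\pi_{s'})^2\geq Ve^{-8V/p}\geq e^{-8/p}(V-V^2).
\]
Together with (\ref{eq:V2}), (\ref{eq:e}) and step (iv), this yields
\[
\Var(\Gamma_s|\cF_r)\geq4\sigma^2e^{-8/p}\Big(\frac12\mE[\1_UV]-T^{-200}\Big)\geq c_2(s-r).
\]
The constant $c_2$ comes from $p$, $\sigma$, (\ref{eq:type}) and (\ref{eq:e}), so it does not involve $c_1$ or $r_0$. We may therefore set $c_1=c_2$, then fix $r_0$ as in step (iii), and finally take $T$ large. For $s-r>r_0$ the conditional variance is only larger. This completes the induction.

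\step{vi}{Return to $n$ neurons} Apply Proposition \ref{prop:se} to the finite family $(u_t)$, and choose realizations $\bu_t$ whose empirical laws converge. Let $\x_t=\sign(\bm_t+\bu_t)\in\{-1,1\}^n$. By (\ref{eq:u}) and (\ref{eq:tiny}), $\|\x_t-\bm_t-\bu_t\|_2^2\leq5T^{-180}n$ for large $n$. So $J\x_t$ is within $w/4$ of $J\bm_t+J\bu_t$ at all times, outside a set of at most $T^{-130}n$ coordinates.

On $\{\zeta\geq T\}$ all scalar jumps have margin $w$. By (\ref{eq:field}) and weak convergence, there is thus a set $B$ of at most $qn$ coordinates, $q=T^{-70}$, such that for $i\notin B$
\[
(\x_0)_i\neq y_i\ \Longrightarrow\ i\in U,\qquad\qquad(\x_{t+\tau})_i\neq(\x_t)_i\ \Longrightarrow\ (\x_t)_i(J\x_t)_i\leq-w/2.
\]
We also have $d(\x_0,\y)\leq2p$ and $d(\x_T,\y+\bv_D)\leq2p$. Since $\mE|\psi_t|\leq C$, we have $d(\x_t,\x_{t+\tau})\leq C\tau$.

We build a trajectory through states $\y_t$ that agree with $\x_t$ outside $B$, enlarging $B$ along the way. First flip the $i\notin B$ with $(\x_0)_i\neq y_i$. Lemma \ref{lem:sparse}(a) allows this by the choice of $p$.

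Given $\y_t$, with $|B|\leq2qn$, add to $B$ all $i$ with $|(J(\y_t-\x_t))_i|>w/4$. By Lemma \ref{lem:sparse}(b), there are at most $Cq^{5/3}w^{-2}n\leq T^{-26}qn$ of them. As there are $T^{26}$ steps, $|B|$ never exceeds $2qn$. Then flip the $i\notin B$ with $(\x_{t+\tau})_i\neq(\x_t)_i$. Each has margin at least $w/4>2K(C\tau)^{1/3}$, so Lemma \ref{lem:sparse}(a) applies again.

The trajectory has at most $(CT+1)n$ flips and ends within distance $\epsilon/4+2p+2q\leq\epsilon$ of $\x$. With $L=CT+1$, this contradicts the assumed failure.
\end{proof}

\subsection{Following a polygonal path}\label{sec:polygon}

\begin{proof}[Proof of Theorem \ref{thm:steer}]
Constants depend only on $\theta,k,K$. We first find a bounded number of points in $[-1,1]^n$, starting at $\y$ and ending at $\x^k$, such that each consecutive pair satisfies (\ref{eq:slopes}) with a constant $\theta'>0$.

Let $\x(t)$, $t\in[0,k]$, be the piecewise linear path through $\y,\x^1,\dots,\x^k$. Put $F(t)=Q(\x(t))$ and $\ell=\max(Q(\y),0)+\theta/2$, and let $t_0$ be the first time with $F(t_0)=\ell$. Since $|F'|\leq4K$, both $t_0$ and $1-t_0$ are at least $\theta/(8K)$. On $[0,1]$ the function $F$ is quadratic, with $F'(0)\geq2\theta$ and $F(1)\geq\ell+\theta/2$. Whether it is convex or concave, $F'(t_0)\geq\theta/2$ and $F(t)\geq\ell+\theta(t-t_0)/2$ on $[t_0,1]$. In particular, $(\y,\x(t_0))$ is a suitable first pair.

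For $t\in[t_0,k]$ put
\[
\ell(t)=\ell+\frac{\theta(t-t_0)}{4k}\leq F(t),\qquad\br(t)=\sqrt{\ell(t)/F(t)}\,\x(t)\in[-1,1]^n.
\]
Then $Q(\br(t))=\ell(t)$, so $\ip{\br'}{J\br}=\theta/(8k)$. Between integer times, $\br'$ and $\br''$ have bounded entries. For a chord over a time interval of length $h$ within one piece, both quantities in (\ref{eq:slopes}) therefore equal $h\theta/(8k)+O(h^2)$. A fine subdivision gives suitable pairs up to $\br(k)=s\x^k$, where $\theta/(2K)\leq s^2\leq1-\theta/(4K)$. The last pair is $(s\x^k,\x^k)$.

Round all coordinates of all these points independently to $\pm1$, preserving their means. Since $J_{ii}=0$ and $\|J\|\leq K$, each quantity in (\ref{eq:slopes}) changes by a centered variable of variance $O(1/n)$. So we may assume that the points lie in $\{-1,1\}^n$ and satisfy (\ref{eq:slopes}) with $3\theta'/4$. Moving the starting point of a pair by a distance $\epsilon'$ changes these quantities by $O(K\sqrt{\epsilon'})$. We can thus apply Proposition \ref{prop:seg} to the pairs in turn, with parameters $\theta'/2$ and a sufficiently small $\epsilon'\leq\epsilon$.
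\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rand}]
By Chebyshev's inequality, $Q(\y)$ and $\ip{\x}{J\y}$ tend to zero in probability. Proposition \ref{prop:se}, applied to $\sign(\omega^1)$, gives $\|J\y\|_1/n\to\sigma\sqrt{2/\pi}$. Take $\x^1=(1-s)\x+s\sign(J\y)$ with $s=\theta/(8K)$, and $\x^2=\x$. Then $Q\geq\theta/2$ between $\x^1$ and $\x^2$, and $\ip{\x^1-\y}{J\y}\to s\sigma\sqrt{2/\pi}$. So Theorem \ref{thm:steer} applies.
\end{proof}

\section{Practical realization}\label{sec:prac}

We return to the Hebbian matrix, for which $\sigma=\sqrt\alpha$ and $\lambda=1$, and prove Theorem \ref{thm:cap}. When no confusion can arise, we write $\delta$ and $\varphi$ for $\delta(\nu)$ and $\varphi(\nu)$.

\subsection{Lower bound -- the barrier for binary patterns}

In \cite{Sto24}, the patterns other than the targeted one are replaced by Gaussian vectors. This step needs care, since a state can align with a few of those patterns. As in \cite{ABCHIM26}, we treat such patterns separately.

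\begin{lemma}\label{lem:barrier}
Let $\nu\geq1.8$ and $\epsilon>0$. Let $G$ have rows $\g^{(2)},\dots,\g^{(m)}$, and let $\xi$ be the maximum of $\|G\x\|_2/n$ over all $\x$ that differ from $\g^{(1)}$ in exactly $\lfloor\delta n\rfloor$ places. With probability at least $1-e^{-cn}$,
\[
\xi\leq\sqrt\alpha+2\nu\delta+0.0544+\epsilon,\qquad\mbox{and, if }\alpha\geq\tfrac1{16},\qquad\xi\leq\sqrt\alpha+2\varphi+\epsilon.
\]
\end{lemma}
\begin{proof}
We may assume that $\g^{(1)}$ is the all ones vector. Write $\|G\x\|_2=\max_{\|\bu\|_2=1}\bu^TG\x$ and fix a small $h>0$. Split $\bu=\bu'+\bu''$, where $\bu'$ keeps the at most $hn$ coordinates of modulus above $(hn)^{-1/2}$. Round these coordinates toward zero to multiples of $n^{-1/2}$. On $\{\|G\|\leq C\sqrt n\}$ this changes $\bu^TG\x$ by $O(\sqrt h\,n)$, and it leaves $\exp(O(h\log(1/h))n)$ choices of $\bu'$.

Fix one choice and put $b^2=1-\|\bu'\|_2^2$. Let $F$ be the maximum of $(\bu'+\bu'')^TG\x$ over $\x$, and over $\bu''$ that vanish on the support of $\bu'$ and satisfy $\|\bu''\|_2\leq b$ and $\|\bu''\|_\infty\leq(hn)^{-1/2}$. This is a convex $\sqrt n$-Lipschitz function of $G$, so $\mP(F>\mE F+tn)\leq Ce^{-ct^2n}$. For small $h$ this beats the number of choices. It therefore suffices to bound $\mE F$.

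Restrict $\bu''$ to a net of size $e^{O(n\log n)}$, and replace the maximum by a soft maximum at inverse temperature $n^{1/8}$. The third derivatives in the entries that multiply $\bu''$ are $O(n^{1/4}(hn)^{-3/2})$. By Lindeberg's replacement argument, these entries can be made Gaussian at a total cost of $o(n)$. The Sudakov-Fernique inequality then replaces $\bu''^TG\x$ by $\sqrt n\,\bu''^T\z'+b\,\x^T\z$, with independent standard normal vectors $\z'$ and $\z$. Any $\lfloor\delta n\rfloor$ of the numbers $X_1,\dots,X_n$ have sum at most $\nu\delta n+\sum_i(X_i-\nu)_+$. We obtain
\[
\frac{\mE F}n\leq b\sqrt\alpha+2\nu\delta+2\mE(X-\nu)_++o(1),\qquad X=bz+\sum_\mu u'_\mu\varepsilon_\mu,
\]
where $z$ is standard normal and the $\varepsilon_\mu$ are independent signs. Since $(x-\nu)_+\leq27x_+^4/(256\nu^3)$ and $\mE X_+^4\leq3/2$, we have $2\mE(X-\nu)_+\leq0.0544$. This is the first bound.

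We have $\nu\delta+\mE(z-\nu)_+=\varphi$. So the second bound follows if $2\mE(X-\nu)_+-2\mE(z-\nu)_+\leq(1-b)/4$. For $b\leq0.77$ this holds because $0.0544<0.23/4$. For $b\geq0.77$, replace the signs one by one by normals. The fourth derivative of $x\mapsto\mE(x+bz-\nu)_+$ is at most $0.399/b^3$ in modulus. The difference is thus at most
\[
2\cdot\frac{1+3}{24}\cdot\frac{0.399}{b^3}(1-b^2)^2\leq0.24(1-b).\qedhere
\]
\end{proof}

On the sphere in the lemma, $Q\leq(1-2\delta)^2+\xi^2-\alpha+o(1)$. So for $\alpha\geq1/16$ and $\nu\geq1.8$, w.h.p.\ around every pattern,
\begin{equation}\label{eq:prof}
Q\leq1+4\varphi(\nu)(\sqrt\alpha-R(\nu))+o(1)\qquad\mbox{on the sphere of radius }\delta(\nu).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cap}(a)]
By concentration, $Q(\g^{(\mu)})=1+o(1)$ for all $\mu$ simultaneously. Take $\nu=\hat\nu$. For $1/16\leq\alpha<R(\hat\nu)^2$, the bound (\ref{eq:prof}) is below $1$. For $\alpha<1/16$, the first bound of Lemma \ref{lem:barrier} gives $\xi\leq\sqrt\alpha+0.179$. Hence $Q\leq1-0.131+0.179/2+0.179^2<1$ on the sphere. In both cases no trajectory from the pattern can reach the sphere.
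\end{proof}

\subsection{Upper bound -- a path between two patterns}\label{sec:upper}

Fix $\nu\geq0$. Let $\Psi_t(x)=2\Phi(x/\sqrt{1-t})-1$ for $t<1$, and $\Psi_1=\sign$. For a Brownian motion $B$, the process $\Psi_t(B_t+\nu)$ is a martingale. Its second moment $q(t)$ equals $\mE[\sign(z+\nu)\sign(z'+\nu)]$ for standard normals $z,z'$ with correlation $t$. Thus $q$ is a power series with nonnegative coefficients, $q(0)=(1-2\delta)^2$, $q(1)=1$, and
\begin{equation}\label{eq:q}
q'(t)=\mE\,\Psi_t'(B_t+\nu)^2=\frac{2}{\pi\sqrt{1-t^2}}\,e^{-\nu^2/(1+t)}.
\end{equation}
The function $tq'-q$ increases strictly from $-q(0)$ to $\infty$, so it has one zero $t_*\in[0,1)$. Put $\kappa=q'(t_*)=\inf_{0<t\leq1}q(t)/t$. Then $h=\max(q',\kappa)$ is a probability density on $[0,1]$. Define
\begin{equation}\label{eq:eta}
\eta(\nu)\triangleq\int_0^1\sqrt{h(t)}\,dt,\qquad\bar\alpha\triangleq\sup_{\nu\geq0}\left(\frac{R(\nu)}{\eta(\nu)}\right)^2.
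\end{equation}
With $\eta$ replaced by $1$, this is the formula for $\alpha_c^{(NLT,1)}$.

We work in the space $\cL$ with a constant type. The two patterns are represented by $\gamma_1=\sign(\omega^1)$ and $\gamma_2=\sign(\omega^2)$.

\begin{lemma}\label{lem:path}
Let $\epsilon>0$. For $\gamma\in\{\gamma_1,\gamma_2\}$ there is an $L^2$-continuous family $(Y_\nu^\gamma)_{\nu\geq0}$ of $\pm1$ valued elements of $\cL$ such that $Y_0^{\gamma_1}=Y_0^{\gamma_2}$, $\mP(Y_\nu^\gamma\neq\gamma)=\delta(\nu)$, and
\begin{equation}\label{eq:gain}
\mE[Y_\nu^\gamma\cJ Y_\nu^\gamma]+(1-2\delta)^2\geq1+4\varphi(\nu)\big(\sqrt\alpha\,\eta(\nu)-R(\nu)-\epsilon\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix a large integer $N$ and let $s=1/N$. On $(s,1)$ the function $(t-s)q'(t)-q(t)$ increases strictly from a negative value to $\infty$. Let $t_0$ be its zero. Then $t_0>t_*$, and $t_0$ is continuous in $\nu$. Put $v=(1-s)(t_0-s)$.

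For $W$ in the unit sphere of $\cG$, let
\[
B_{t_0}=\sqrt v\,W+\sqrt{t_0-v}\,\omega^3,\qquad M_0(W)=\Psi_{t_0}(B_{t_0}+\nu\gamma).
\]
By symmetry, $M_0(W)$ is centered and has second moment $q(t_0)$. Expand in Hermite polynomials, conditionally on $\omega$, and use $1-c^k\leq k(1-c)$ for $|c|\leq1$. This gives
\[
\|M_0(W)-M_0(W')\|_2^2\leq v\,q'(t_0)\|W-W'\|_2^2=(1-s)\,q(t_0)\|W-W'\|_2^2.
\]
So $W\mapsto ZM_0(W)/\sqrt{q(t_0)}$ is a contraction of the unit sphere of $\cG$, with a constant that does not depend on $\nu$. Let $W$ be its fixed point. It depends continuously on $\nu$.

Set $\Delta=(1-t_0)/N$, $t_j=t_0+j\Delta$ and $M_j=\Psi_{t_j}(B_{t_j}+\nu\gamma)$, where
\[
B_{t_1}=B_{t_0}+\sqrt\Delta\,\omega^4,\qquad B_{t_{j+1}}=B_{t_j}+\sqrt\Delta\,\frac{Z(M_j-M_{j-1})}{\sqrt{q(t_j)-q(t_{j-1})}}\quad(1\leq j<N).
\]
By induction, $(B_{t_j})$ is a sampled Brownian motion independent of $\gamma$. Indeed, if this holds up to $t_j$, then $M_0,M_1-M_0,\dots,M_j-M_{j-1}$ are centered and orthogonal. Their images under $Z$ are then independent Gaussians, independent of $\omega$.

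Let $Y=Y_\nu^\gamma=M_N=\sign(B_1+\nu\gamma)$. All claims other than (\ref{eq:gain}) are now immediate. By Gaussian integration by parts, the projection of $Y$ onto $\cG$ is $2\varphi$ times that of $B_1$. The part of $B_1$ orthogonal to $\cG$ has variance $t_0-v+\Delta\leq3s$. So (\ref{eq:cJ}) gives
\[
\mE[Y\cJ Y]\geq4\sqrt\alpha\,\varphi\,\mE[B_1ZY]+4\varphi^2(1-3s).
\]
Now use $q(t_0)=(t_0-s)q'(t_0)$, the bound $q'(t_0)\geq h$ on $[0,t_0]$, and Cauchy-Schwarz:
\[
\mE[B_1ZY]=\sqrt{v\,q(t_0)}+\sum_{j=1}^{N-1}\sqrt{\Delta\,(q(t_j)-q(t_{j-1}))}\geq\sqrt{1-s}\int_s^{1-s}\sqrt h\geq\eta-s-\sqrt{2s}.
\]
Since $(1-2\delta)^2+4\varphi^2=1-4\varphi R$, (\ref{eq:gain}) follows for large $N$, uniformly in $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}(b)]
Table \ref{tab:1} below shows that $\eta\geq0.89$. As $\alpha>\bar\alpha$, the families in Lemma \ref{lem:path} can be chosen so that the right side of (\ref{eq:gain}) is at least $1+2c\varphi(\nu)$ for all $\nu$, with $c>0$. Fix a large $\bar\nu$. Follow $Y_\nu^{\gamma_1}$ as $\nu$ decreases from $\bar\nu$ to $0$, and then $Y_\nu^{\gamma_2}$ as $\nu$ increases from $0$ to $\bar\nu$. This is a continuous path in $\cL$. Let $Y^1,\dots,Y^k$ be a fine subdivision of it.

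Condition on $\g^{(3)},\dots,\g^{(m)}$. Their Hebbian matrix $J'$ is almost surely regular. Apply Proposition \ref{prop:se} to $J'$, with $g_i^{(1)}=\sign(\omega_i^1)$ and $g_i^{(2)}=\sign(\omega_i^2)$. Taking signs changes the resulting vectors by $o(\sqrt n)$ in norm, and yields $\bY^1,\dots,\bY^k\in\{-1,1\}^n$. We have
\[
Q(\x)=\ip{\x}{J'\x}+\ip{\x}{\g^{(1)}}^2+\ip{\x}{\g^{(2)}}^2+O(1/n).
\]
So the limit in probability of each $Q(\bY^j)$ is at least the corresponding left side of (\ref{eq:gain}). If the subdivision is fine enough, then w.h.p.\ $Q\geq1+c\varphi(\bar\nu)$ on the whole polygonal line $\bY^1,\dots,\bY^k$.

Recall that $Q(\g^{(1)})\to1$. By (R1),
\[
\ip{\bY^1-\g^{(1)}}{J\g^{(1)}}=\frac{Q(\bY^1)-Q(\g^{(1)})-Q(\bY^1-\g^{(1)})}2\geq c\varphi(\bar\nu)-2K\delta(\bar\nu)^{4/3}-o(1).
\]
This is positive for large $\bar\nu$, since $\delta(\nu)\leq\varphi(\nu)/\nu$. Thus (\ref{eq:hyp}) holds w.h.p.\ with deterministic $\theta$ and $k$. Also $d(\bY^k,\g^{(2)})\to\delta(\bar\nu)<\epsilon/2$. Theorem \ref{thm:steer}, applied to the full matrix $J$, completes the proof.
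\end{proof}

\subsection{Numerical evaluations}

Two analytic facts reduce the inequality $\bar\alpha<0.1299$ to a few values of $\varphi$ and $\Phi$.

\step{i}{$R$ is unimodal} Let $k(\nu)=\varphi R'/\nu=\delta(1-\delta)+\varphi^2-(1-2\delta)\varphi/\nu$. Then $k'=\varphi\,l/\nu^2$, where $l=1-2\delta-2\nu(1+\nu^2)\varphi$. We have $l(0)=0$, $l(\infty)=1$ and $l'=2\nu^2(\nu^2-2)\varphi$. So $k$ first decreases from $k(0+)=\frac14-\frac1{2\pi}>0$, and then increases to $k(\infty)=0$. It therefore changes sign exactly once, at $\hat\nu$.

\step{ii}{$\eta$ is close to one} By (\ref{eq:q}), $q'(t)\leq A/\sqrt{1-t}$. One may take $A=2/\pi$ for all $\nu$, and $A=(\sqrt2/\pi)e^{-\nu^2/2}$ for $\nu\geq1$. We claim that
\begin{equation}\label{eq:loss}
1-\eta=\frac12\int_0^1(\sqrt h-1)^2\leq\frac{A^2}6+\frac{A^4}4.
\end{equation}
On $\{h>1\}$ we have $h=q'$. This set contributes at most $\int_0^{A^2}(\sqrt A\,s^{-1/4}-1)^2ds=A^2/3$ to the integral. Similarly, $\int(1-h)_+=\int(h-1)_+\leq A^2$, and $1-\kappa=\int(q'-\kappa)_+\leq A^2/\kappa$.

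Next, $\kappa\geq q(0)+q'(0)=(1-2\delta)^2+4\varphi^2$. The last expression equals $2/\pi$ at $\nu=0$ and has derivative $4\varphi(1-2\delta-2\nu\varphi)\geq0$, so $\kappa\geq2/\pi$. On $\{h\leq1\}$ it follows that
\[
(1-\sqrt h)^2\leq(1-h)\frac{1-\kappa}{(1+\sqrt\kappa)^2}\leq(1-h)\frac{A^2}2.
\]
This set contributes at most $A^4/2$, which proves (\ref{eq:loss}).

\step{iii}{Concrete numerical values} In Table \ref{tab:1}, $R$ is bounded by its value at the right endpoint of the interval, or by $R(\hat\nu)$ in the last column. The bound (\ref{eq:loss}) is evaluated at the left endpoint.

\begin{table}[h]
\caption{Upper bounds on $R$, $1-\eta$ and $R/\eta$}\vspace{.1in}
\centering
\def\arraystretch{1.2}
\begin{tabular}{||l||c|c|c|c|c|c||}\hline\hline
$\nu$ & $[0,1]$ & $[1,1.5]$ & $[1.5,1.7]$ & $[1.7,1.75]$ & $[1.75,1.8]$ & $[1.8,\infty)$\\ \hline\hline
$R$ & $0.3097$ & $0.3519$ & $0.3587$ & $0.3595$ & $0.35980$ & $0.35985$\\ \hline
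$1-\eta$ & $0.109$ & $0.014$ & $0.0037$ & $0.0020$ & $0.00161$ & $0.00134$\\ \hline
$R/\eta$ & $0.348$ & $0.357$ & $0.3601$ & $0.3603$ & $\mathbf{0.3604}$ & $\mathbf{0.3604}$\\ \hline\hline
\end{tabular}
\label{tab:1}
\end{table}

\noindent We conclude that
\[
\bar\alpha\leq0.3604^2<\mathbf{0.1299}.
\]

\subsection{AGS vs NLT basins}

A load with an NLT basin is safe. So Theorem \ref{thm:cap} also places the NLT capacity of binary patterns in $[0.12948,0.1299]$. The second level value $0.12979$ of \cite{Sto24} lies in this interval. Above the interval, the AGS wells persist for a while. A state that is deep in such a well stays there under every order, but the stored pattern itself lies above the rim of its well. Part (c) uses both facts.

\begin{proof}[Proof of Theorem \ref{thm:cap}(c)]
Repeat the proof of (b), but stop the second half of the path at $\nu=2.3$. Up to arbitrarily small errors, the trajectory ends at distance $\delta(2.3)<0.011$ from $\g^{(2)}$, at a state with
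\[
Q\geq1+4\varphi(2.3)\big(\sqrt\alpha\,\eta(2.3)-R(2.3)\big).
\]
We compare this with (\ref{eq:prof}) on the sphere of radius $\delta(2)<0.023$ around $\g^{(2)}$. We have $R(2.3)\leq0.34620$ and $R(2)\geq0.35779$, and (\ref{eq:loss}) gives $\eta(2.3)\geq0.9998$. At $\alpha=0.137$,
\[
\varphi(2.3)\big(\sqrt\alpha\,\eta(2.3)-R(2.3)\big)>0.000675>0.000667>\varphi(2)\big(\sqrt\alpha-R(2)\big).
\]
The difference of the two outer expressions decreases in $\alpha$, because $\varphi(2.3)\eta(2.3)<\varphi(2)$. It is therefore positive for all $\alpha\leq0.137$. The final state lies inside the sphere and has a larger $Q$ than every point of the sphere. No trajectory from it can reach the sphere.
\end{proof}

\section{Conclusion}

We studied the Hebbian-Hopfield memory under the requirement that a pattern be retained whatever the order of the updates. Its capacity is then $0.13$, and more precisely lies between $0.12948$ and $0.1299$. Below this window every order makes at most $3.4\%$ errors. Above it, some order exchanges one memory for another in linear time. The reason is that single neuron descent in a mean field landscape is macroscopically constrained by the energy alone, and this holds for the SK model as well.

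We have not proved that the transition occurs at a single load inside the window. It is natural to expect that it does, exactly at the NLT capacity. The orders that we construct depend on the patterns and are far from typical, so the results do not determine the capacity under a uniformly random order. They do show that any proof of retention up to $0.138$ has to use some property of the order. Likewise, Corollary \ref{cor:rand} uses knowledge of the target and does not analyze the reluctant rule of \cite{Parisi95,EBKZ24}. It shows that the requirement of strict descent is no obstacle to the behavior observed there.

\end{document}
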